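# Spurious Higher-Order Couplings in Restricted Boltzmann Machines with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann Machines (RBMs) can be rewritten as many-body Potts models, and the resulting couplings have been proposed as a probe of higher-order structure in data. Such a probe should find nothing when the true model is pairwise. We bound how nearly this can be achieved. Take a dense pairwise target on $N$ sites, such as the Sherrington–Kirkpatrick model. Consider RBMs with at most $\alpha N$ Bernoulli hidden units, weights of magnitude at most 1, and a weight matrix of operator norm at most $\alpha$. We prove that the squared error per site of the zero-sum couplings is at least $e^{-C\alpha\ln\alpha}$ as $N\to\infty$, however the machine is trained. Conversely, for large $\alpha$ we construct machines in this class with error $e^{-c\alpha}$. If each hidden unit is counted in proportion to its fluctuations, the bounds match and the optimal error is $e^{-\Theta(\alpha\ln\alpha)}$.

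---

*Introduction.—* Inverse Ising and Potts models describe data through fields and pair couplings, and cannot reveal interactions among three or more variables. Decelle, Navas Gómez and Seoane [1] address this limitation by training an RBM and expanding its energy into couplings of all orders. They also introduce a statistic $\hat R^{(2)}_{ij}$ that signals whether two sites take part in an interaction beyond second order. Their experiments recover the two- and three-body terms of a sparse model. However, the nonlinearity that creates pair couplings in an RBM also creates higher-order ones. The accuracy of the method is therefore limited by how well these by-products can be cancelled.

For binary pairwise models, two ways to remove them are known. One hidden unit per coupled pair gives an exact representation [2,3], which costs of order $N^2$ units for a dense model. Alternatively, $N-1$ units suffice in a limit of diverging weights [4,5], with an error that decays exponentially in the largest weight [5]. Weak weights also suppress higher-order terms, but only by powers of the weight scale [6]. The typical size of these terms in random RBMs is studied in Ref. [7]. The published lower bounds that we know for approximating pairwise models count parameters [8], and so stop at $O(N)$ hidden units. Stronger bounds under weight restrictions concern other targets, such as the inner product modulo 2 [9,10].

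In this work, we show that with bounded weights no fixed ratio of hidden to visible units removes the error for a dense pairwise target. We quantify the remaining error and construct machines that approach the bound.

*The RBM and Its Effective Couplings.—* Let $v\in\{1,\dots,q\}^N$ and $f(z)=\ln(1+e^z)$. A Potts–Bernoulli RBM with $N_h$ hidden units has $p(v)\propto e^{F(v)}$, where
$$
F(v)=\sum_i b_i^{v_i}+\sum_{a=1}^{N_h}f(z_a),\qquad z_a=c_a+\sum_iW_{ia}^{v_i}.
$$
We regard $W$ as a $qN\times N_h$ matrix in the zero-sum gauge. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. Averages over $v$ are uniform.

The target has log-probability $Q(v)=\sum_{i<j}J_{ij}^{v_iv_j}$, up to fields and a constant. Here $J$ is a symmetric $qN\times qN$ matrix in the zero-sum gauge, with vanishing diagonal blocks. Let $\hat J$ denote the exact zero-sum couplings of $F$, and set the target couplings of order $k>2$ to zero. The error per site is
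$$
\mathcal F=\sum_{k\ge2}\mathcal F_k,\qquad 
\mathcal F_k=\frac1{Nq^k}\sum_{i_1<\dots<i_k}\ \sum_{\mu_1\dots\mu_k}\big(\hat J_{i_1\dots i_k}^{\mu_1\dots\mu_k}-J_{i_1\dots i_k}^{\mu_1\dots\mu_k}\big)^2 .
$$
Let $r_{ij}^{\mu\nu}(v)$ be the sum of all zero-sum terms of $F$ that involve both $i$ and $j$, evaluated at $v_i=\mu$, $v_j=\nu$. The statistic of Ref. [1] is $(\hat R^{(2)}_{ij})^2=q^{-2}\sum_{\mu\nu}\operatorname{Var}r_{ij}^{\mu\nu}$. Since the zero-sum terms are orthogonal,
$$
\mathcal E:=2\mathcal F_2+\frac1N\sum_{i\ne j}\big(\hat R^{(2)}_{ij}\big)^2=\sum_{k\ge2}k(k-1)\mathcal F_k\ \ge\ \mathcal F .
$$
We bound $\mathcal F$ from below and $\mathcal E$ from above, so that every result applies to both.

The variance of hidden unit $a$ given $v$ is $f''(z_a)\le1/4$. We define the *active load*
$$
\alpha_{\rm act}=\frac2N\sum_a\sqrt{\mathbb E f''(z_a)}\ \le\ \frac{N_h}N .
$$
A unit that behaves like a fair coin counts fully, and a nearly frozen unit counts very little.

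*A Floor for the Spurious Couplings.—* We call a sequence of targets *dense* if, for constants $\Lambda,\beta>0$ and all large $N$,
$$
\|J\|\le\Lambda,\qquad \|J\|_F^2\ge\beta N,\qquad \max|J_{ij}^{\mu\nu}|\to0 .
\tag{1}
$$
The Sherrington–Kirkpatrick model satisfies (1) almost surely at any fixed positive, finite temperature.

**Theorem 1 (Lower Bound).** *Fix $\alpha,B\ge2$ and $w\ge0$. For a dense target, every sequence of RBMs with $\alpha_{\rm act}\le\alpha$, $\max|W_{ia}^\mu|\le w$ and $\|W\|\le B$ satisfies*
$$
\liminf_{N\to\infty}\mathcal F\ \ge\ \exp\!\big[-C\alpha\,(w+\ln(\alpha B))\big],
$$
*where $C$ depends only on $q,\Lambda,\beta$. The condition on the active load holds in particular if $N_h\le\alpha N$.*

Thus, if such a machine learns the pair couplings correctly, $\sum_{i\neq j}(\hat R^{(2)}_{ij})^2$ grows at least linearly with $N$, although the target is pairwise. Density cannot be dropped, since binary targets of bounded degree are represented exactly with $O(N)$ units [2,3]. Some restriction on the weights is also necessary [4,5].

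The proof, in Appendices A–C, finds a direction in configuration space along which one hidden unit has a sizeable share of the curvature. The higher derivatives in this direction are the cumulants of a weighted sum of hidden units. A small error makes this sum nearly Gaussian, which is impossible when one two-valued summand has so large a share.

*Approaching the Floor.—* To cancel the higher-order terms, we use groups of hidden units with shared weights and different biases, as in Ref. [11]. We choose the biases so that the total activity of a group has vanishing cumulants of orders $3,\dots,n$.

**Theorem 2 (Construction).** *Let $N$ be arbitrary and $\|J\|\le\Lambda$. For every $n\ge n_0$ there is an RBM with*
$$
N_h\le CNn\ln n,\quad \alpha_{\rm act}\le Cn,\quad \max|W^\mu_{ia}|\le Cn^{-1/4},\quad \|W\|\le\sqrt n,
$$
*and $\mathcal E\le n^{-n/3}$. The constants $C$ and $n_0$ depend only on $q$ and $\Lambda$.*

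The proof is in Appendices D and E. In particular, $O(N\ln N)$ units with small weights make the total error $N\mathcal E$ smaller than any prescribed inverse power of $N$.

Combining Theorem 1 with Theorem 2, for $n$ proportional to $\alpha$ or to $\alpha/\ln\alpha$, gives the following.

**Corollary (Optimal Error).** *For a dense target and large $\alpha$, consider RBMs with $\max|W^\mu_{ia}|\le1$ and $\|W\|\le\alpha$. For all sufficiently large $N$, the infima of $\mathcal F$ and of $\mathcal E$ lie*

1. *between $e^{-C\alpha\ln\alpha}$ and $e^{-c\alpha\ln\alpha}$ under the constraint $\alpha_{\rm act}\le\alpha$;*
2. *between $e^{-C\alpha\ln\alpha}$ and $e^{-c\alpha}$ under the constraint $N_h\le\alpha N$.*

*The constants $c,C>0$ depend only on $q,\Lambda,\beta$.*

*Conclusions.—* An RBM of linear width and bounded operator norm cannot reproduce a dense pairwise model without an extensive error in its effective couplings. More data, longer training and exact evaluation of the couplings do not remove this error. Suitable biases do make it exponentially small in the width ratio.

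The rate is sharp for the active load, but for the plain number of units a factor $\ln\alpha$ remains between the two exponents. The lower bound is asymptotic in $N$, and its constants are not optimized. It concerns the sum of the squared errors, so it does not prevent the detection of a few strong interactions, as in the sparse experiments of Ref. [1]. We do not know whether a bound on the individual weights alone suffices, or whether training finds the cancellations of Theorem 2.

## Appendix A: Reduction to Binary Spins

We use the following facts for real $z$:
$$
|f'''|\le f''\le\tfrac14,\qquad |f^{(j+2)}|\le \tfrac12 j!,\qquad f''(z)=\int\chi(s)e^{\mathrm isz}\,ds,\quad \chi(s)=\frac{s}{2\sinh\pi s}.
\tag{A1}
$$
The first gives $f''(z+s)\le e^{|s|}f''(z)$. The second is Cauchy's estimate, since $|f''|\le1/2$ for $|\operatorname{Im}z|\le1$. The third is the Fourier representation of the logistic density.

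Draw two independent uniform colors $\mu_i,\mu_i'$ at each site, and let a spin $x_i=\pm1$ select between them. Let $P$ be the $qN\times N$ matrix with columns $(\mathbf e_{i\mu_i}-\mathbf e_{i\mu'_i})/2$. The restricted RBM has weights $P^TW$, and the restricted target has couplings $J'=P^TJP$. Neither operator norms nor maximal entries increase.

For functions of $x$, put $\partial_i\phi=\frac12(\phi|_{x_i=1}-\phi|_{x_i=-1})$. Let $r_{ij}=\partial_i\partial_jF$, so that $r_{ii}=0$. Let $N\mathcal F'_k$ be the squared $L^2$ norm of the degree-$k$ part of the restriction of $F-Q$, and set
$$
\mathcal F'=\sum_{k\ge2}\mathcal F'_k,\qquad \mathcal E'=\frac1N\mathbb E\|r-J'\|_F^2=\sum_kk(k-1)\mathcal F'_k .
$$
If a $q\times q$ matrix $d$ has zero row and column sums, the mean square of $(d^{\mu\nu}-d^{\mu\nu'}-d^{\mu'\nu}+d^{\mu'\nu'})/4$ is $\|d\|_F^2/(4q^2)$. Denoting the average over restrictions by brackets, we obtain
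$$
\langle\mathcal E'\rangle=\mathcal E/4,\qquad \langle\|J'\|_F^2\rangle=\|J\|_F^2/(4q^2).
\tag{A2}
$$
Fields restrict to affine functions, so $\langle\mathcal F'\rangle\le\mathcal F$. Jensen's inequality gives $\langle\alpha'_{\rm act}\rangle\le\alpha_{\rm act}$.

Since $\|J'\|_F^2\le\Lambda^2N$, the event $\|J'\|_F^2\ge\beta N/(8q^2)$ has probability at least $\beta/(8q^2\Lambda^2)$. By Markov's inequality, some restriction in this event has $\mathcal F'\le C\mathcal F$ and $\alpha'_{\rm act}\le C\alpha$. It therefore suffices to prove Theorem 1 for spins $\pm1$.

## Appendix B: Two-Valued Summands of a Nearly Gaussian Variable

Cramér's theorem says that independent summands of a Gaussian variable are Gaussian, and Sapogov proved a stability version [12]. We need a version for cumulants. Like the classical proofs, it uses the zeros of the moment generating function.

**Lemma 1.** *Let $n\ge100$ be even. Let $X=\kappa(h-p)+X'$, where $h$ is Bernoulli with mean $p\in(0,1)$ and $X'$ is bounded, centered and independent of $h$. Suppose that $\operatorname{Var}X=1$ and that the cumulants of $X$ of orders $3,\dots,n$ have modulus at most $n^{-2n}$. Then*
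$$\kappa^2\sqrt{p(1-p)}\le 50/n .$$

*Proof.* Let $G$ be a standard Gaussian. A moment of order $j\le n$ is a sum of products of cumulants over at most $n^n$ set partitions, and the pairings give $\mathbb EG^j$. Hence
$$
|\mathbb EX^j-\mathbb EG^j|\le n^{-n}\qquad(j\le n).
\tag{B1}
$$
We may assume $p\le1/2$. Suppose that the conclusion fails. Jensen's inequality gives $\kappa^6p(1-p)^6\le\mathbb EX^6\le16$, while $\kappa^6p^{3/2}>(50/n)^3$. Thus $p>n^{-6}$.

Put $u=\ln\frac{1-p}p\ge0$, $d=u+\mathrm i\pi$ and $t=d/\kappa$. Then $|d|/p\le n^7$, and
$$
|t|^2<\frac n{50}\,\frac{u^2+\pi^2}{2\cosh(u/2)}\le\frac{n}{50}\,\frac{\pi^2}2<\frac n{10}.
$$
Let $T(s)=\sum_{j\le n}s^j/j!$. Since $p=-(1-p)e^{-d}$ and $T-T'=s^n/n!$,
$$
(1-p)T(s)+pT(s+d)=(1-p)\int_0^de^{-\zeta}\frac{(s+\zeta)^n}{n!}\,d\zeta .
$$
The right side has modulus at most $|d|\max(|s|,|s+d|)^n/n!$. Given $X'$, the variable $tX$ takes two values $s$ and $s+d$, with probabilities $1-p$ and $p$. Therefore
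$$
|\mathbb ET(tX)|\le\frac{|d|}p\,\frac{|t|^n\,\mathbb EX^n}{n!}\le2n^7\frac{(|t|^2/2)^{n/2}}{(n/2)!}\le2n^7(e/10)^{n/2}.
$$
On the other hand, $\mathbb ET(tG)$ is a partial sum of the series for $e^{t^2/2}$, and differs from it by at most $(e/10)^{n/2}$. With (B1), this gives
$$
e^{-n/20}\le|e^{t^2/2}|\le(2n^7+1)(e/10)^{n/2}+n^{-n}e^{\sqrt n},
$$
which is false for $n\ge100$. ∎

## Appendix C: Deriving the Lower Bound

We work with spins $\pm1$ and drop the primes of Appendix A. Write $W_a$ for the columns of $W$, and set
$$z_a=c_a+W_a\cdot x,\qquad D_a=f''(z_a),\qquad \bar D_a=\mathbb ED_a,\qquad \Gamma=\alpha Be^w.$$
Constants $C$ depend only on $\Lambda$ and $\beta$.

We have $\|W\|_F\le B\sqrt N$. The matrix $U_{ia}=W_{ia}^2$ has row and column sums at most $B^2$. By the Schur test, any matrix dominated entrywise by $U$ has norm at most $B^2$. We also use the Poincaré inequality $\operatorname{Var}\phi\le\sum_i\mathbb E|\partial_i\phi|^2$.

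### 1. Three Estimates

Taylor's formula gives $|\partial_iD_a-W_{ia}f'''(z_a)|\le W_{ia}^2$. Hence, for every vector $y$,
$$
\operatorname{Var}\sum_ay_aD_a\le(B+B^2)^2|y|^2\le4B^4|y|^2 .
\tag{C1}
$$

Next, put $g_{ia}=e^{-\mathrm isW_{ia}x_i}\sin(sW_{ia})/s$, so that $\partial_ie^{\mathrm isz_a}=\mathrm is\,g_{ia}e^{\mathrm isz_a}$. We have $|g_{ia}|\le|W_{ia}|$ and $|g_{ia}-W_{ia}|\le|s|W_{ia}^2$, whence $\|g\|\le B+|s|B^2$. A second difference of $f$ is a double integral of $f''$, so (A1) gives
$$
r_{ij}=\int\chi(s)\sum_ae^{\mathrm isz_a}g_{ia}g_{ja}\,ds\qquad(i\ne j).
$$
Differentiating at a third site $l$ inserts a factor $\mathrm is\,g_{la}$. The tensor $\sum_ae^{\mathrm isz_a}g_a^{\otimes3}$ has Frobenius norm at most $\|g\|(\sum_a|g_a|^4)^{1/2}\le\|g\|B^2\sqrt N$. Integrating over $s$ yields
$$
\sum_kk(k-1)(k-2)\mathcal F_k\le CB^8 .
\tag{C2}
$$

Finally, let $u$ be a unit vector with entries at most $\epsilon$ in modulus, and put $k_a=W_a\cdot u$. We claim that
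$$
\operatorname{Var}\Big(u^Tru-\sum_ak_a^2D_a\Big)\le C_B\,\epsilon^2,
\tag{C3}
$$
where $C_B$ depends only on $B$. The variable in question equals $\int\chi(s)\sum_ae^{\mathrm isz_a}y_a\,ds$, with
$$
y_a=\gamma_a^2-k_a^2-\sum_iu_i^2g_{ia}^2,\qquad\gamma_a=\sum_iu_ig_{ia}.
$$
Let $L$ denote any factor bounded by a fixed polynomial in $B$ and $|s|$. Since $|\gamma_a-k_a|\le|s|\epsilon B^2$ and $|\gamma|\le\|g\|$, we have $|y|\le L\epsilon$. Flipping $x_l$ changes $\gamma_a$ by at most $2|su_l|W_{la}^2$, so
$$
|\partial_ly_a|\le L\epsilon\,W_{la}^2\,(|\gamma_a|+|u_l|).
$$
The product rule gives
$$
\Big|\partial_l\sum_ae^{\mathrm isz_a}y_a\Big|\le|s|\,\Big|\sum_ag_{la}e^{\mathrm isz_a}y_a\Big|+\sum_a|\partial_ly_a| .
$$
By the bounds on $\|g\|$ and $\|U\|$, both terms have norm at most $L\epsilon$ as vectors indexed by $l$. The Poincaré and Minkowski inequalities now prove (C3).

**The assumption to be refuted.** Put $\tau=\Gamma^{-K\alpha}$, where $K$ is a sufficiently large constant depending on $\Lambda,\beta$. The constants $C$ below do not depend on $K$. Suppose that $\mathcal E\le\tau^4$ for infinitely many $N$. We introduce a further parameter $M$, and write $o(1)$ for quantities that vanish as $M\to\infty$, uniformly in $N$. We choose first $K$, then $M$, and then $N$.

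### 2. The Small Weights Have Extensive Rank

Let $\delta=e^{-M}$. Let $\varphi(s)$ equal 1 for $|s|\le\delta^2$ and 0 for $|s|\ge\delta$, and be linear in $\ln|s|$ in between. Put $\varphi_{ia}=\varphi(W_{ia})$, and define
$$Z_{ia}=\varphi_{ia}W_{ia},\qquad A_0=\sum_a\bar D_aZ_aZ_a^T .$$

**Lemma 2.** *Let $c_0=\beta/(20\Lambda^2)$ and $\eta=[\beta/(24\Lambda Be^{2w})]^2$. Under the assumption above, $A_0$ has at least $c_0N$ eigenvalues that are at least $\eta$.*

*Proof.* Put $m_{ia}=\mathbb E\,\partial_if'(z_a)$ and, for $i\ne j$, $J^a_{ij}=\mathbb E\,\partial_i\partial_jf(z_a)$. By (A1),
$$
|m_{ia}|\le e^{2w}\bar D_a|W_{ia}|,\qquad|J^a_{ij}|\le|W_{ia}W_{ja}|,\qquad|J^a_{ij}-W_{ja}m_{ia}|\le|W_{ja}|^3|W_{ia}| .
$$
The last bound is the error of the trapezoidal rule in $x_j$, applied to $\partial_if'(z_a)$. Multiply $J^a_{ij}$ by
$$
1=\varphi_{ja}(1-\varphi_{ia}/2)+\varphi_{ia}(1-\varphi_{ja}/2)+(1-\varphi_{ia})(1-\varphi_{ja})
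$$
and sum over $a$. With $H_{ia}=(1-\varphi_{ia}/2)m_{ia}$, this gives
$$
\mathbb Er=HZ^T+ZH^T+S+E_0 .
$$
Here $S_{ij}=\sum_a(1-\varphi_{ia})(1-\varphi_{ja})J^a_{ij}$ for $i\ne j$, and $S_{ii}=-2(HZ^T)_{ii}$. Only weights above $\delta^2$ enter the off-diagonal part. Hence the absolute row sums of $S$ are at most $s_0=B^4\delta^{-4}+e^{2w}B^2$, independently of $N$. The entries of $E_0$ are bounded by $\delta\sum_a(|W_{ia}|U_{ja}+U_{ia}|W_{ja}|)$, so $\|E_0\|_F\le2\delta B^3\sqrt N$.

Let $\Pi$ be the spectral projection of $A_0$ on $[\eta,\infty)$, and let $R$ be its rank. With $\bar D=\operatorname{diag}(\bar D_a)$,
$$
\|HZ^T(1-\Pi)\|_F\le\|H\bar D^{-1/2}\|_F\,\sqrt\eta\le e^{2w}B\sqrt{\eta N}.
$$
Also $\|\mathbb Er-J\|_F\le\tau^2\sqrt N$. Therefore $J=S+S_1+E$, where all three matrices are symmetric, $\operatorname{rank}S_1\le2R$, and
$$
\|E\|_F\le\big(\tau^2+2\delta B^3+2e^{2w}B\sqrt\eta\big)\sqrt N\le\frac{\beta\sqrt N}{4\Lambda}.
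$$

Consider
$$\Phi(t)=\frac{t}{t^2+\Lambda^2}=\frac12\Big[\frac1{t-\mathrm i\Lambda}+\frac1{t+\mathrm i\Lambda}\Big].$$
By (1), $\operatorname{tr}J\Phi(J)\ge\beta N/(2\Lambda^2)$. The resolvent identity gives $\|\Phi(J)-\Phi(S+S_1)\|_F\le\|E\|_F/\Lambda^2$. It also shows that $\Phi(S+S_1)-\Phi(S)$ has rank at most $4R$, and this matrix has norm at most $1/\Lambda$. Thus
$$
\frac{\beta N}{2\Lambda^2}\le\frac{\beta N}{4\Lambda^2}+4R+|\operatorname{tr}J\Phi(S)| .
$$
Approximate $\Phi$ within any $\theta>0$ on $[-s_0,s_0]$ by a polynomial. This polynomial in $S$ has absolute row sums bounded independently of $N$. Hence $|\operatorname{tr}J\Phi(S)|/N\le\Lambda\theta+O(\max|J_{ij}|)$. Since $\theta$ is arbitrary, this ratio tends to zero as $N\to\infty$, and $R\ge c_0N$ for large $N$. ∎

### 3. A Direction in Which One Unit Stands Out

Let $\xi_a$ be the Frobenius norm of the matrix with entries $\operatorname{Cov}(r_{ij},D_a)$. Applying (C1) with $y_a=\operatorname{Cov}(r_{ij},D_a)$ gives $\sum_ay_a^2\le4B^4\operatorname{Var}r_{ij}$. Summing over $i,j$, we get $|\xi|\le2B^2\tau^2\sqrt N$. Define
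$$
A_1=\frac1\tau\sum_a\xi_aZ_aZ_a^T,\qquad \Sigma=A_0+A_1+\eta I,\qquad\ell_a=\bar D_aZ_a^T\Sigma^{-1}Z_a .
$$
The $\ell_a$ are a variant of ridge leverage scores [14]. Cauchy–Schwarz gives $\operatorname{tr}A_1\le2B^4\tau N$. Since $A_0+A_1\succeq A_0$, Lemma 2 yields
$$
\sum_a\ell_a=\operatorname{tr}\big[(A_0+A_1)\Sigma^{-1}\big]-\operatorname{tr}\big[A_1\Sigma^{-1}\big]\ge\frac{c_0N}2-\frac{2B^4\tau N}\eta\ge\frac{c_0N}4 .
$$
As $\sum_a\sqrt{\bar D_a}\le\alpha N/2$, we can fix a unit $a$ with
$$
\ell_a\ge\frac{c_0}{2\alpha}\sqrt{\bar D_a}.
\tag{C4}
$$
Comparing this with $\ell_a\le\bar D_aB^2/\eta$ shows that $\bar D_a\ge\Gamma^{-C}$ and $\ell_a\ge\Gamma^{-C}$.

Let $y$ be the unit vector proportional to $\Sigma^{-1}Z_a$. Then
$$
\lambda_0:=y^T\Sigma y=\eta+\sum_b\Big(\bar D_b+\frac{\xi_b}\tau\Big)(Z_b\cdot y)^2,\qquad\bar D_a(Z_a\cdot y)^2=\ell_a\lambda_0 .
\tag{C5}
$$

We now move the truncation from $W$ to $y$, by a logarithmic commutator estimate of the kind used by Kalton and Peck [13]. Put $y'_i=\varphi(y_i)y_i$. The function $\varphi$ is $M^{-1}$-Lipschitz in $\ln|s|$, and $st|\ln(s/t)|\le s^2+t^2$ for $s,t>0$. Hence, for every unit $b$,
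$$
|W_b\cdot y'-Z_b\cdot y|=\Big|\sum_iW_{ib}\,y_i\,[\varphi(y_i)-\varphi(W_{ib})]\Big|\le\zeta:=\frac{B^2+1}M .
$$
Let $\mathcal B=\{b:|W_b\cdot y'|\ge2\zeta\}$. On $\mathcal B$ we have $|W_b\cdot y'|\le2|Z_b\cdot y|$. By (C5), $|Z_a\cdot y|\ge\Gamma^{-C}$. For large $M$ it follows that $a\in\mathcal B$, that $|W_a\cdot y'|\ge|Z_a\cdot y|/2$, and that $\Gamma^{-C}\le|y'|\le1$.

Set
$$u=y'/|y'|,\qquad k_b=W_b\cdot u,\qquad \lambda=\lambda_0/|y'|^2,\qquad Y=\sum_{b\in\mathcal B}k_b^2D_b.$$
Then $\sum_bk_b^2\le B^2$, and (C5) gives
$$
\mathbb EY\le4\lambda,\qquad\sum_{b\in\mathcal B}k_b^2\xi_b\le4\tau\lambda,\qquad k_a^2\bar D_a\ge\ell_a\lambda/4 .
\tag{C6}
$$
In particular $\Gamma^{-C}\le\eta\le\lambda\le B^2/\ell_a\le\Gamma^C$.

Both $\max_i|u_i|$ and $\max_{b\notin\mathcal B}|k_b|$ are $o(1)$. By (C3), and by (C1) for the omitted units, $\operatorname{Var}(Y-u^Tru)=o(1)$. Since $|\operatorname{Cov}(u^Tru,D_b)|\le\xi_b$, we conclude that
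$$
\operatorname{Var}Y=\operatorname{Cov}(u^Tru,Y)+o(1)\le4\tau\lambda+o(1).
\tag{C7}
$$

### 4. Gaussian Replacement

We apply the central limit theorem only along $u$, so the inputs $z_b$ need not be Gaussian. Let $t$ be a standard Gaussian independent of $x$, and put
$$
\tilde z_b=c_b+(W_b-k_bu)\cdot x+k_bt,\qquad\tilde D_b=f''(\tilde z_b).
$$
We claim that replacing $D$ by $\tilde D$ changes $\mathbb ED_b$ and $\mathbb ED_bD_{b'}$ by $o(1)$, uniformly in $b,b'$. By (A1) and dominated convergence, it suffices to show that
$$
\prod_i\cos(h_i+\sigma u_i)-e^{-\sigma^2/2}\prod_i\cos h_i=o(1),
\tag{C8}
$$
uniformly over bounded $\sigma$ and vectors $h\perp u$ of bounded norm.

Let $\epsilon=\max|u_i|$ and $I=\{i:|h_i|>\epsilon^{1/3}\}$. Then $\sum_{i\in I}|u_i|\le|h|^2\epsilon^{1/3}$, so the two products over $I$ differ by $o(1)$. Outside $I$ all arguments are small, and each product equals $\exp(-\frac12\sum\text{argument}^2)+o(1)$. Orthogonality gives
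$$\sum_{i\notin I}(h_i+\sigma u_i)^2=\sum_{i\notin I}h_i^2+\sigma^2+o(1),$$
which proves (C8).

Put $\psi=\sum_{b\in\mathcal B}k_b^2\tilde D_b$ and $d=\mathbb E\tilde D_a$. For large $M$, (C4), (C6) and (C7) become
$$
\mathbb E\psi\le5\lambda,\qquad\operatorname{Var}\psi\le5\tau\lambda,\qquad k_a^2d\ge\frac{c_0\lambda\sqrt d}{20\alpha}\ge\Gamma^{-C}.
\tag{C9}
$$

### 5. Conclusion of the Proof

Let $n$ be the smallest even integer exceeding $100+12000\alpha/c_0$. Given $(x,t)$, take independent Bernoulli variables $h_b$ with means $f'(\tilde z_b)$, and let
$$X=\sum_{b\in\mathcal B}k_b\big(h_b-f'(\tilde z_b)\big).$$
The variance of $X$ is $\psi$. Its cumulant of order $j+2$ is $\psi^{(j)}$, the $j$th derivative in $t$. By (A1), $|\psi^{(j)}|\le j!B^{j+2}$.

For $1\le j\le n$, Gaussian integration by parts gives
$$
\mathbb E(\psi^{(j)})^2=\mathbb E\big[(\psi-\mathbb E\psi)\,(t-\partial_t)^j\psi^{(j)}\big]\le\sqrt{5\tau\lambda}\;2^j\sqrt{j!}\,(2j)!\,B^{2j+2}\le\sqrt\tau\,\Gamma^{C\alpha}.
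$$
Here we used $(t-\partial_t)^j=\sum_i\binom ji\mathrm{He}_{j-i}(t)(-\partial_t)^i$, where the Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_i^2=i!$. By Chebyshev's inequality, the event
$$
\mathcal G=\{\psi\le6\lambda\ \text{ and }\ |\psi^{(j)}|\le\tau^{1/8}\text{ for }1\le j\le n\}
$$
fails with probability at most $\tau^{1/4}\Gamma^{C\alpha}$.

We split the expectation $k_a^2d=\mathbb E[k_a^2\tilde D_a]$ into three parts.

- The complement of $\mathcal G$ contributes at most $B^2\tau^{1/4}\Gamma^{C\alpha}\le k_a^2d/4$, for large $K$.
- The event $\tilde D_a\le d/4$ contributes at most $k_a^2d/4$.
- On the remaining event, $\psi\ge k_a^2d/4\ge\Gamma^{-C}$. The cumulants of $X/\sqrt\psi$ of orders $3,\dots,n$ are then at most $\tau^{1/8}\Gamma^{C\alpha}\le n^{-2n}$ in modulus, for large $K$. Lemma 1 gives $k_a^2\tilde D_a\le300\lambda\tilde D_a^{1/2}/n$.

By Jensen's inequality, $k_a^2d\le600\lambda\sqrt d/n$. This contradicts (C9) and the choice of $n$.

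Hence $\mathcal E>\tau^4$ for all large $N$. By (C2), $\mathcal E\le k^2\mathcal F+CB^8/(k-2)$ for every integer $k>2$. Taking $k=2+\lceil2CB^8\tau^{-4}\rceil$ gives $\mathcal F\ge\tau^4/(2k^2)\ge\Gamma^{-C'\alpha}$, with $C'$ depending only on $\Lambda,\beta$. Together with Appendix A, this proves Theorem 1. ∎

## Appendix D: Biases with Vanishing Cumulants

**Lemma 3.** *For every $n\ge4$ there are $m=O(n\ln n)$ real numbers $c_1,\dots,c_m$ such that*
$$
\sum_bf''(c_b)=100n,\qquad\sum_bf^{(j)}(c_b)=0\quad(3\le j\le n),\qquad\sum_b\sqrt{f''(c_b)}\le400n .
$$

We first solve these equations with real multiplicities. We then pass to individual units by the fixed-point method developed for spherical and interval designs [15].

### 1. Real Multiplicities

Put $A=100n$ and $p=f'(c)$, so that $dp=p(1-p)\,dc$. For $j\ge2$ we have $f^{(j)}(c)=p(1-p)P_j(p)$, where $P_j$ is a polynomial of degree $j-2$. Moreover
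$$\int_0^1P_j\,dp=\int_{\mathbb R} f^{(j)}dc=\delta_{j2}.$$

Consider the weight $\omega(p)=A[1-\sqrt{p(1-p)}/\pi]$ on $[0,1]$, which lies between $A/2$ and $A$. Its Gauss quadrature has $n$ nodes $p_i\in(0,1)$ and positive weights $\lambda_i$, and is exact up to degree $2n-1$. Let $\nu$ put mass $\lambda_i/[p_i(1-p_i)]$ at $p_i$. Then
$$
\int p(1-p)P_j(p)\Big(d\nu+\frac{A\,dp}{\pi\sqrt{p(1-p)}}\Big)=A\,\delta_{j2}\qquad(2\le j\le n).
\tag{D1}
$$

We next bound the mass of $\nu$. A Legendre expansion shows that a polynomial $g$ of degree below $n$ satisfies $\max_{[0,1]}g^2\le n^2\int_0^1g^2$. Thus at least half of $\int g^2$ comes from $p\ge1/(2n^2)$. For the Lagrange polynomial $g$ of node $i$, exactness gives
$$p_i=\frac{\int pg^2\omega}{\int g^2\omega}\ge\frac1{8n^2}.$$
Now put $G(p)=\prod_i(1-p/p_i)$. Since $1-G^2\le\min(1,2p\sum_ip_i^{-1})$,
$$
\sum_i\frac{\lambda_i}{p_i}=\int_0^1\frac{1-G^2}{p}\,\omega\,dp\le A\,[1+\ln(16n^3)] .
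$$
The same holds with $1-p$ in place of $p$, so $\nu$ has mass $O(n\ln n)$. We add mass at $p=0$ to make the total an integer $m'$. This does not affect (D1).

The even derivatives of $[p(1-p)]^{-1/2}$ are positive, as its expansion about $1/2$ shows. It therefore lies above its Hermite interpolant at the nodes, and
$$
\int\sqrt{p(1-p)}\,d\nu\le\int_0^1\frac{\omega\,dp}{\sqrt{p(1-p)}}\le\pi A .
\tag{D2}
$$

### 2. Passing to Individual Units

Write $p=\sin^2(\theta/2)$, and regard $\nu$ as a measure on $[0,\pi]$. Polynomials in $p$ become even trigonometric polynomials of the same degree. The second measure in (D1) becomes the uniform measure of mass $A$ on the circle.

Split $\nu$ into $m'$ consecutive pieces of unit mass, and choose a point $\theta'_b$ in the support of each. For every continuously differentiable $T$,
$$
\Big|\sum_bT(\theta'_b)-\int T\,d\nu\Big|\le\int_0^\pi|T'| .
\tag{D3}
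$$
We correct this error by moving the $A$ grid points $\theta_b=2\pi b/A$.

Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $n$ and mean zero. For $T\in\mathcal T$, put
$$
s_b(T)=\sigma\max\{-1,\min\{1,100\,T'(\theta_b)\}\},\qquad\sigma=\frac1{4n}.
$$
Define a linear functional on $\mathcal T$, depending continuously on $T$, by
$$
\mathcal L_T(S)=\sum_{b=1}^AS\big(\theta_b+s_b(T)\big)+\sum_{b=1}^{m'}S(\theta'_b)-\int S\,d\nu .
$$

Suppose $\int_0^{2\pi}|T'|=1$. Bernstein's inequality in $L^1$ gives $\int_0^{2\pi}|T''|\le n$. Hence $\sum_b|T'(\theta_b)|\ge A/(2\pi)-n$. We also have $\sum_bT(\theta_b)=0$ and
$$
T(\theta_b+s_b)-T(\theta_b)\ge\sigma\Big(|T'(\theta_b)|-\frac1{100}-\int_{\theta_b-\sigma}^{\theta_b+\sigma}|T''|\Big).
$$
Each point of the circle belongs to at most nine of these intervals. Summing and using (D3),
$$
\mathcal L_T(T)\ge\frac14\Big(\frac{100}{2\pi}-1-1-9\Big)-1>0 .
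$$
Identify $\mathcal T$ with its dual by an inner product. On the boundary of the convex body $\int|T'|\le1$, the map $T\mapsto\mathcal L_T$ has positive inner product with $T$. It is therefore homotopic to the identity without zeros on the boundary. By Brouwer's degree theorem, $\mathcal L_T=0$ for some $T$.

For this $T$, the $A+m'$ points reproduce the measure in (D1) on $\mathcal T$, and also on constants. Discard the points with $p\in\{0,1\}$, which contribute nothing to (D1), and put $c_b=\ln[p_b/(1-p_b)]$ for the rest. This proves the equalities in Lemma 3.

Finally, apply (D3) to $\frac12\sin\theta=\sqrt{p(1-p)}$ and use (D2). This gives $\sum_b\sqrt{f''(c_b)}\le A/2+\pi A+1\le400n$. ∎

## Appendix E: Constructing the Machine

Constants $C$ now depend only on $q$ and $\Lambda$, and $n$ is large. Let $\mathbf x\in\{0,1\}^{qN}$ be the one-hot encoding of $v$. With $A=100n$, define
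$$
V=\big[(\Lambda\sqrt n\,I+J)/A\big]^{1/2},\qquad s=V\mathbf x .
$$
For each $l\le qN$ and each bias $c_b$ of Lemma 3, take a hidden unit with input $c_b+s_l$.

### 1. Size and Weights

There are $qmN=O(Nn\ln n)$ units. We have $\|V\|\le Cn^{-1/4}\le1$, so every weight is at most $Cn^{-1/4}$ in modulus and $\|W\|\le\sqrt m\,\|V\|\le\sqrt n$. Passing to the zero-sum gauge multiplies $V$ by an orthogonal projection and preserves both bounds.

Write $V=(\Lambda\sqrt n/A)^{1/2}I+V_1$, so that $\|V_1\|\le Cn^{-3/4}$. The matrix $V_1$ annihilates the kernel of $J$, which contains $\mathbb E\mathbf x$. Thus $(V_1\mathbf x)_l$ is a centered sum of independent site variables, whose squared ranges sum to at most $4\|V_1\|^2$. Hoeffding's inequality gives
$$
(\mathbb E|s_l|^{2n})^{1/(2n)}\le Cn^{-1/4},\qquad\mathbb Ee^{|s_l|}\le C .
\tag{E1}
$$
Hence $\mathbb Ef''(c_b+s_l)\le Cf''(c_b)$, and Lemma 3 yields $\alpha_{\rm act}\le Cn$.

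### 2. The Error

Let $\rho(s)$ be $\sum_bf(c_b+s)$ minus its Taylor polynomial of degree two at zero. The quadratic terms sum to
$$
\frac A2|V\mathbf x|^2=Q(v)+\frac{\Lambda\sqrt n\,N}2 .
$$
After the visible biases absorb the linear terms, $F-Q$ equals $\sum_l\rho(s_l)$ plus a constant. By Lemma 3, all derivatives of $\rho$ through order $n$ vanish at zero. Taylor's formula and (A1) give, for all real $s$,
$$
\max\big(|\rho''(s)|,\,|\rho^{(4)}(s)|\big)\le mn^2|s|^{n-3}.
$$
Put $M_l=mn^2(|s_l|+4\|V\|)^{n-3}$.

Consider a binary restriction as in Appendix A. Then $s$ is affine in the spins $x$, with matrix $G=VP$ and $\|G\|\le\|V\|\le1$. For $i\ne j$,
$$
\partial_i\partial_j\rho(s_l)=G_{li}G_{lj}\,\mathbb E_t\,\rho''(s_l+t_i+t_j),
$$
where $t_i,t_j$ are independent and $t_i$ is uniform between $0$ and $-2G_{li}x_i$. Moreover,
$$
\big|\rho''(s_l+t_i+t_j)-\rho''(s_l+t_i)-\rho''(s_l+t_j)+\rho''(s_l)\big|\le M_l|t_it_j| .
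$$
Off the diagonal, it follows that
$$
r-J'=G_1^TG+G^TG_1-G^T\operatorname{diag}\big(\rho''(s_l)\big)\,G+E,
$$
where $|(G_1)_{li}|\le M_l|G_{li}|$ and $|E_{ij}|\le\sum_lM_lG_{li}^2G_{lj}^2$. Both $G$ and its entrywise square have operator norm at most 1. Each of the four terms therefore has Frobenius norm at most $(\sum_lM_l^2)^{1/2}$.

Averaging over restrictions and using (A2) and (E1), we obtain
$$
\mathcal E\le\frac{64}N\sum_l\mathbb EM_l^2\le64\,q\,m^2n^4\,(Cn^{-1/4})^{2n-6}\le n^{-n/3}
$$
for $n\ge n_0(q,\Lambda)$. This proves Theorem 2. ∎
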